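\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{\bf Limits of Marginal Inference for Clustered Competing Risks Data under Ignorable Adaptive Outreach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marginal regression for clustered competing risks data assumes that the cause of failure is missing at random (MAR) subject by subject. If outreach within a cluster reacts to the causes found so far, this assumption can fail, although Rubin's MAR condition holds for the cluster by design. We determine what the latter condition guarantees when clusters have at most $m$ subjects, within-cluster dependence is unrestricted, and each failure is traced with probability at least $1-\kappa$ whatever the causes are. The marginal cause-specific hazards are identified under every such mechanism if and only if $\kappa(m-1)<1$. For large $m$, we construct two-wave outreach protocols that are as harmful as nonignorable missingness, even when the analyst knows the protocol. With two causes, a binary covariate and event probabilities bounded away from zero and one, the minimax error for the log hazard ratio under the least favorable protocol tends to exactly $-\log(1-\kappa)$ as $m$ and the number of clusters $n$ grow. We also find the exact limit for the cumulative incidence, and both limits under a bound on the strength of dependence. The lower bounds persist in nonparametric shared frailty models when $\log n=o(m)$.
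\end{abstract}

\noindent{\it Keywords:} Adaptive sampling; Clustered data; Identification; Minimax lower bound; Missing cause of failure.

\section{Introduction}

Multicenter studies with competing risks often record the time of every failure but the cause of only some. \citet{Zhou} developed a marginal proportional cause-specific hazards analysis for such data. Their estimators are consistent and asymptotically normal under arbitrary within-cluster dependence and informative cluster size. Their missing at random (MAR) assumption concerns one subject at a time: given that subject's failure time and covariates, whether the cause is observed is independent of the cause.

In the HIV study behind that work, causes were ascertained by tracing a subset of the patients lost to each clinic. Suppose that such tracing is done in waves, and that the findings in a clinic determine who is traced next. The data of the clinic are then MAR in the sense of \citet{Rubin}, by design. Subject-level MAR can nevertheless fail, since the causes of different patients are dependent. It is natural to expect that a reweighting would repair the analysis, at least when the protocol is known and every patient has a substantial chance of being traced. We show that in general no method can.

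That marginal estimating equations can be biased under Rubin's MAR condition is classical \citep{Liang}. The standard remedies assume that a complete record has positive probability \citep{RRZ,Sun}. For clustered data, this means tracing every failure in a cluster. \citet{GLR} showed that, without this assumption, MAR still determines the probabilities of the observable patterns of values, and \citet{RG} studied mechanisms generated sequentially. \citet[Example 2]{Ma} gave a MAR model with an unidentified mean. In their example, two variables are never observed when a third equals one, so positivity fails even for single variables. \citet{Mol} showed that every missing not at random (MNAR) model has a MAR counterpart with the same fit, but the counterpart generally has different marginal distributions. For missing causes, \citet{Lee} treated clustering with a parametric frailty, and \citet{Bak} developed a sensitivity analysis for MNAR.

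We are not aware of earlier work that settles whether MAR and positivity for each single subject identify marginal parameters. Let clusters have at most $m$ subjects, and let each failure remain untraced with probability at most $\kappa$. We prove three results.
\begin{enumerate}
\item The marginal hazards are identified under every such MAR mechanism if and only if $\kappa(m-1)<1$.
\item Take two marginal models that MNAR mechanisms with bound $\kappa_0<\kappa$ can make indistinguishable, and in which two of the causes have probabilities bounded away from zero. For large $m$ and suitable within-cluster dependence, one known two-wave protocol makes the same two models indistinguishable.
\item For two causes and a binary covariate, we find the limiting worst-case errors of the best estimators of the log hazard ratio and the cumulative incidence, including the constants. They are positive under arbitrarily weak dependence. They are unchanged for subjects who are i.i.d.\ given a frailty, if the number of clusters is subexponential in $m$.
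\end{enumerate}
A consequence for survey sampling is that positive inclusion probabilities, which yield an unbiased estimator for any conventional design \citep{HT}, do not do so for adaptive designs. None of this contradicts \citet{Zhou}. It shows that their subject-level assumption cannot be exchanged for the usual cluster-level one.

\section{Methodology}

\subsection{Notation and Assumptions}

There are $n$ i.i.d.\ clusters, and we omit the cluster index where possible. A cluster has $M\le m$ subjects, where $m\ge2$ and $M$ may be informative. Subject $j$ has failure time $T_j$, censoring time $U_j\le\tau$, cause $C_j\in\{1,\dots,k\}$ with $k\ge2$, covariate $Z_j$ and auxiliary variable $A_j$. Put $X_j=T_j\wedge U_j$, $\Delta_j=I(T_j\le U_j)$, $W_j=(X_j,Z_j,A_j)$, $N_j(t)=\Delta_jI(X_j\le t)$ and $Y_j(t)=I(X_j\ge t)$.

The variables $O=\{M,(W_j,\Delta_j)_{j\le M}\}$ are always observed. Let $\mathcal J=\{j:\Delta_j=1\}$ be the set of failures and $\mathbf C=(C_j)_{j\in\mathcal J}$. We write $\mathbf C_s$ for the subvector indexed by $s$ and $\mathbf C_{-j}$ for the vector without $C_j$. The traced failures form a set $S\subseteq\mathcal J$, and $R_j=I(j\in S)$ for $j\in\mathcal J$. The observed data are $D=(O,S,\mathbf C_S)$.

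Marginal quantities refer to a subject drawn uniformly from the cluster, whose variables carry no subscript. The marginal cause-specific hazards, cumulative hazards and cumulative incidence functions are $\lambda_l(t;z)$, $\Lambda_l(t;z)$ and $F_l(t;z)$. The model of \citet{Zhou} is
\begin{equation}\label{cox}
\lambda_l(t;z)=\lambda_{0,l}(t)\exp(\beta_l^Tz),\qquad l=1,\dots,k.
\end{equation}
Fix $\kappa\in(0,1)$ and put $\rho=1-\kappa$. We use the following conditions.
\begin{enumerate}
\item[C1.] Subjects are exchangeable given $M$. Marginally, the cause-specific hazards exist, $U$ is independent of $(T,C)$ given $Z$, and $P(X=\tau\mid Z)>0$.
\item[C2.] $P(S=s\mid O,\mathbf C)=g_s(O,\mathbf C_s)$, where $g_s\ge0$ and $\sum_sg_s(o,c_s)=1$ for all $o$ and $c$.
\item[C3.] $\sum_{s\not\ni j}g_s(o,c_s)\le\kappa$ for all $o$, all $c$ and every failure $j$.
\end{enumerate}
Condition C2 is MAR for the cluster, and C3 is positivity for each subject. Under C2, $P(R_j=0\mid O,\mathbf C)$ does not depend on $C_j$. Hence C2 implies subject-level MAR if the law of $C_j$ given $(O,\mathbf C_{-j})$ is the same function of $W_j$ for all subjects. The difficulties below are therefore caused by clustering.

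A \emph{protocol} draws a random seed and then traces failures in successive \emph{waves}. Each wave is selected using only $O$, the seed and the causes already found. Every protocol satisfies C2: for fixed $O$ and seed, if it traces the set $s$ when the causes are $c$, it runs identically for every $c'$ with $c'_s=c_s$. In all our lower bounds the analyst knows the protocol and may also see the seed. With one wave, the tracing probabilities are functions of $O$ and inverse probability weighting is valid. Thus a counterexample needs at least two waves.

\subsection{Construction of the Protocols}\label{ss:screen}

The idea is to let the causes of a few subjects decide whether the others are traced. The chance of tracing will depend on a hidden state of the cluster, but when tracing goes ahead, the causes that led to the decision will carry no further information about that state.

Consider a randomized procedure that reads some bits of a word $x\in\{0,1\}^b$, in waves, and then declares \emph{stop} or \emph{go}. Its \emph{transcript} consists of its seed and the bits it has read. We call the procedure, together with two laws $\mu_0,\mu_1$ on $\{0,1\}^b$, a \emph{screen} of length $b$ and level $\nu\in(0,\kappa]$ if the following hold.
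\begin{enumerate}
\item[S1.] For every word, each bit remains unread with probability at most $\kappa$, and stop has probability at most $\kappa$.
\item[S2.] Stop has probability $0$ when $x\sim\mu_0$ and probability $\nu$ when $x\sim\mu_1$.
\item[S3.] Conditionally on go, the transcript has the same law under $\mu_0$ and $\mu_1$.
\end{enumerate}

\begin{lem}\label{lem1}
Let $b\ge1/\kappa$ be an integer and $q$ the smallest power of two with $q\ge b$. There is a two-wave screen of length $b$ and level $\nu\ge\lfloor\kappa b\rfloor/q$.
\end{lem}

\begin{lem}\label{lem2}
For every $\kappa_0\in(0,\kappa)$ there is a one-wave screen of level $\nu>\kappa_0$.
\end{lem}

The proofs are in Appendix A.1. The first adapts the Hamming code strategy for hat guessing \citep{Ebert}. The second borrows the use of random polynomials from secret sharing \citep{Shamir}.

A screen defines a protocol with one more wave. Let $A_j\in\{0,1,\dots,b\}$, and call the failures with $A_j=r$ \emph{group} $r$. Fix $\bar\pi\in(0,1)$ and define the word
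\begin{equation}\label{word}
\hat x_r=I\Big[\sum_{j\text{ in group }r}\{I(C_j=1)-\bar\pi\}>0\Big],\qquad r=1,\dots,b.
\end{equation}
The protocol runs the screen on $\hat x$, reading bit $r$ by tracing all of group $r$. It then traces all of group $0$ if the verdict is go, and none of it otherwise. By S1, condition C3 holds for every configuration of the data. If group $r$ has one member, $\hat x_r$ is that member's indicator of cause 1.

\subsection{Estimation Approach}\label{ss:est}

The estimators in this subsection show that our lower bounds are sharp. Fix $\phi\in(0,1)$, $0\le\pi_-<\pi_+\le1$ and $0<a_0\le\min\{(1-\phi)/2,\ \phi\rho\pi_+/4\}$, and consider two further conditions.
\begin{enumerate}
\item[C4.] There are two causes, $Z\in\{0,1\}$, and \eqref{cox} holds. For $z=0,1$, $P(T\le\tau\mid Z=z)\le\phi$, $P(Z=z,X=\tau)\ge a_0$ and $F_1(\tau;z)\ge a_0$.
\item[C5.] $\pi_-\le P(C_j=1\mid O,\mathbf C_{-j})\le\pi_+$ for every failure $j$.
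\end{enumerate}
Condition C5 is vacuous for $[\pi_-,\pi_+]=[0,1]$, and a short interval allows only weak dependence among the causes. Define
\begin{equation}\label{const}
\Gamma=\frac{\pi_++\rho\pi_-}{\pi_-+\rho\pi_+},\qquad
\zeta=\frac{(\pi_+-\pi_-)\kappa}{2(2-\kappa)} .
\end{equation}
Give each failure the score $\xi_j=R_j\{u+vI(C_j=1)\}+(1-R_j)w$. With $i$ indexing clusters, let
\[
\hat\Lambda(t;z)=\int_0^t\frac{\sum_iM_i^{-1}\sum_jI(Z_{ij}=z)\,\xi_{ij}\,dN_{ij}(s)}{\sum_iM_i^{-1}\sum_jI(Z_{ij}=z)Y_{ij}(s)} ,
\]
and let $\hat\Lambda_{\rm all}$ be the same expression with all scores equal to one.

For the log hazard ratio, determine $(u,v,w)$ by
\begin{equation}\label{sb}
u+v\pi_-=\pi_-,\qquad u+v\pi_+=\Gamma\pi_+,\qquad \rho\Gamma\pi_++\kappa w=\pi_+ .
\end{equation}
Truncate $\hat\Lambda(\tau;z)$ to $[a_0,-\Gamma\log(1-\phi)]$ and put $\hat\beta_1=\log\{\hat\Lambda(\tau;1)/\hat\Lambda(\tau;0)\}$. For the cumulative incidence, use instead
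\begin{equation}\label{sf}
u+v\pi_-=\pi_--\zeta,\qquad u+v\pi_+=\pi_++\zeta,\qquad w=(\pi_-+\pi_+)/2,
\end{equation}
and let $\hat F_1(\tau;z)$ be $\int_0^\tau\exp\{-\hat\Lambda_{\rm all}(t-;z)\}\,d\hat\Lambda(t;z)$, truncated to $[0,1]$. Neither estimator uses $g$.

\subsection{Identification and Minimax Properties}

Theorem \ref{thm1} gives the exact boundary of identification. It is proved in Appendix A.3.

\begin{thm}\label{thm1}
{\rm(a)} Suppose $\delta=1-\kappa(m-1)>0$. Under C1--C3, the law of $D$ determines $\Lambda_l(\cdot;z)$ on $[0,\tau]$ for all $l$ and almost all $z$, even if $g$ is unknown. If $g$ is known, each failure has a weight $\omega_j$, computable from $D$, with $0\le\omega_j\le2R_j/\delta$ and $E(\omega_j\mid O,\mathbf C)=1$.

{\rm(b)} Suppose $\kappa(m-1)\ge1$. There are a three-wave protocol satisfying C3 and two laws satisfying C1 and \eqref{cox}, with $M=m$ and binary $Z$, that give the same law of $D$. Their values of $\beta_1$ are nonzero and of opposite sign, and their values of $F_1(\tau;z)$ differ.
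\end{thm}

Condition C3 guarantees completely traced clusters only when $\kappa m<1$. Theorem \ref{thm1} shows that marginal parameters tolerate exactly one more subject.

Theorem \ref{thm2} describes what is lost in large clusters. Fix a law of $(Z,U)$ with $P(U=\tau\mid Z)>0$, and let $\lambda_l^{(0)}$ and $\lambda_l^{(1)}$, $l=1,\dots,k$, be two systems of integrable marginal hazards on $[0,\tau]$. Call them \emph{$\kappa$-close} if, for almost all $(t,z)$,
\[
\sum_l\lambda_l^{(0)}=\sum_l\lambda_l^{(1)}\qquad\text{and}\qquad
(1-\kappa)\lambda_l^{(0)}\le\lambda_l^{(1)}\le\frac{\lambda_l^{(0)}}{1-\kappa}\quad\text{for all }l.
\]

\begin{thm}\label{thm2}
{\rm(a)} Suppose two laws satisfying C1 have these hazards and give the same law of $D$, under possibly MNAR mechanisms with $P(R_j=0\mid O,\mathbf C)\le\kappa$. Then the two systems are $\kappa$-close.

{\rm(b)} Suppose the two systems are $\kappa_0$-close for some $\kappa_0\in(0,\kappa)$, and that in both of them causes 1 and 2 each account for at least a fraction $a>0$ of the total hazard at all $(t,z)$. If
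\[
m\ge\frac{8\kappa}{a(\kappa-\kappa_0)^2},
\]
there are two laws satisfying C1, with $M=m$ and exactly these hazards, that give the same law of $D$ under a three-wave protocol satisfying C3. Two waves suffice when $m$ exceeds a bound depending only on $(\kappa,\kappa_0,a)$. In both cases the protocol depends only on $(\kappa,\kappa_0)$.
\end{thm}

Part (a) is the usual bound for limited selection bias; compare \citet{AL} and \citet[Proposition 4]{Ma}. Part (b) says that MAR and knowledge of the protocol do not improve on that bound in large clusters. The proof is in Appendix A.4.

Theorem \ref{thm3}, proved in Appendix A.5, gives the resulting estimation error. By a \emph{shared frailty law} we mean one whose subjects are i.i.d.\ given a latent cluster-level variable. No parametric form is imposed, and the frailty may interact with $Z$ and $A$.

\begin{thm}\label{thm3}
Let $(\theta,\hat\theta,r^*)$ be either $(\beta_1,\hat\beta_1,\log\Gamma)$ or $\{F_1(\tau;z),\hat F_1(\tau;z),\phi\zeta\}$.

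{\rm(a)} Under C1--C5, $E|\hat\theta-\theta|\le r^*+Kn^{-1/2}$ for all $n$ and $m$, where $K$ depends only on $(\kappa,\phi,a_0,\pi_-,\pi_+)$.

{\rm(b)} For every $\epsilon>0$ there are $c>0$, $m_1$ and a two-wave protocol satisfying C3 with the following property. For each $m\ge m_1$ there are two shared frailty laws with $M=m$, satisfying C1, C4 and C5, such that for $n\le e^{cm}$ every estimator of $\theta$ has expected absolute error at least $r^*-\epsilon$ under one of them.

{\rm(c)} Let $[\pi_-,\pi_+]=[0,1]$. If the two laws need not be shared frailty laws, then (b) holds for all $n$. If three waves are also allowed, with the protocol depending on $m$, then for $F_1(\tau;z)$ the lower bound $r^*\{1-4(\kappa m)^{-1/2}\}$ holds for all $n$ whenever $\kappa m\ge16$.
\end{thm}

Under unrestricted dependence, the limiting minimax errors are therefore
\[
\log\frac1{1-\kappa}\quad\text{for }\beta_1,\qquad\qquad
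\frac{\phi\kappa}{2(2-\kappa)}\quad\text{for }F_1(\tau;z).
\]
In this case the proof of (a) does not need C2, so these are also the errors under MNAR.

The first constant limits any improvement of the estimator of \citet{Zhou} in this setting. Suppose their working model fits $\pi^*(W)=P(C=1\mid R=1,\Delta=1,W)$. By C3 and Bayes' rule, $\pi^*(W)/P(C=1\mid\Delta=1,W)\in[\rho,1/\rho]$. Their imputed counting process thus has a rate $\lambda^*$ with $\rho\lambda_1\le\lambda^*\le\lambda_1/\rho$. With $y_z(t)=P(Z=z,X\ge t)$, the limiting pseudoscore is
\[
\int_0^\tau\frac{y_0(t)y_1(t)}{y_0(t)+e^\beta y_1(t)}\{\lambda^*(t;1)-e^\beta\lambda^*(t;0)\}\,dt ,
\]
so its root is within $2\log(1/\rho)$ of $\beta_1$. By Theorem \ref{thm3}(c), no estimator improves this guarantee by more than a factor of two as $m\to\infty$.

The following consequence, proved in Appendix A.6, involves no survival model.

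\begin{cor}\label{cor1}
Consider adaptive sampling designs for a population of $m\ge2$ binary values that include each unit with probability at least $1-\kappa$, whatever the values. Every such design admits a design-unbiased estimator of the population proportion if and only if $\kappa(m-1)<1$. Absolute bias at most $\kappa/\{2(2-\kappa)\}$ is always attainable. If $\kappa m\ge16$, there is such a design for which every estimator has, for some population, absolute bias at least $1-4(\kappa m)^{-1/2}$ times this value.
\end{cor}

\section{A Numerical Example}

The smallest case of Theorem \ref{thm1}(b) can be checked by hand. Take $\kappa=1/2$ and three lost patients, and write 1 for death and 0 for disengagement. Trace patient 1 or patient 2, chosen by a fair coin. If that patient died, trace patient 3 and finish. Otherwise trace the other one of patients 1 and 2, and then trace patient 3 only if neither of them died.

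For each of the eight configurations, every patient is traced with probability at least $1/2$. Let $P_0$ be uniform on $\{110,101,011\}$ and $P_1$ uniform on $\{111,100,010\}$. Table \ref{tab} shows that both laws give the same six records, each with probability $1/6$. The marginal probability of death is $2/3$ under $P_0$ and $5/9$ under $P_1$.

\begin{table}[h]
\caption{The possible records, with $*$ for an untraced patient, and the configuration that produces each.}\label{tab}
\begin{center}
\begin{tabular}{lcccccc}
\hline
Record & $1{*}0$ & ${*}10$ & $1{*}1$ & ${*}11$ & $10{*}$ & $01{*}$\\
\hline
Under $P_0$ & 110 & 110 & 101 & 011 & 101 & 011\\
Under $P_1$ & 100 & 010 & 111 & 111 & 100 & 010\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Magnitudes in the HIV Study}

In the data analyzed by \citet{Zhou}, 31 clinics lost 16207 patients, about 523 per clinic, and 31.5\% of these patients were traced. With $\rho=0.315$, Theorem \ref{thm1} guarantees identification only for clusters of at most two subjects. The limiting minimax error under unrestricted dependence is a factor of $3.17$ for a hazard ratio and $0.26\phi$ for a cumulative incidence.

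Most of this error is present at realistic cluster sizes. Take $m=523$ and the screen of Lemma \ref{lem1} with $b=32$ and $\nu=21/32$. Formula \eqref{sep} in the Appendix then gives lower bounds of a factor of $2.5$ and of $0.22\phi$, for any number of clinics. These figures describe what C2 and C3 can guarantee. They are not evidence that the published analysis is biased.

\section{Discussion}

For independent subjects, a known ignorable design with inclusion probabilities bounded below suffices for valid inference. We have shown that it does not suffice for marginal inference from clustered data with unspecified dependence. In large clusters, a single interim look at the traced causes can do as much harm as selecting patients by their own unobserved causes.

There is a simple safeguard. If every failure has a positive chance of entering the \emph{first} wave, weighting that wave by its inclusion probabilities identifies the marginal hazards. Unbiased estimation in adaptive cluster sampling likewise rests on an initial probability sample \citep{Thompson}. In our protocols, group 0 is never in the first wave.

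The lower bounds are worst-case statements. The protocols were built for the purpose, and the dependence is aligned with the auxiliary variable that they use. Theorem \ref{thm3} concerns a binary covariate, and it does not cover parametric frailty models. With richer covariates, model \eqref{cox} may leave fewer pairs to which Theorem \ref{thm2} applies. We have not determined the identification threshold for protocols with only two waves, or the minimax error for shared frailty laws when $n$ exceeds $e^{cm}$.

\begin{thebibliography}{99}
\bibitem[Aronow and Lee(2013)]{AL} Aronow, P. M. and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. {\it Biometrika} 100, 235--240.
\bibitem[Bakoyannis et al.(2025)]{Bak} Bakoyannis, G. et al. (2025). Robustness intervals for competing risks analysis with causes of failure missing not at random. arXiv:2511.20980.
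\bibitem[Ebert(1998)]{Ebert} Ebert, T. (1998). {\it Applications of Recursive Operators to Randomness and Complexity}. Ph.D. thesis, University of California, Santa Barbara.
\bibitem[Gill et al.(1997)]{GLR} Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In {\it Proceedings of the First Seattle Symposium in Biostatistics}, 255--294. Springer.
\bibitem[Hoffman et al.(2001)]{Hoff} Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. {\it Biometrika} 88, 1121--1134.
\bibitem[Horvitz and Thompson(1952)]{HT} Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. {\it J. Amer. Statist. Assoc.} 47, 663--685.
\bibitem[Lee et al.(2017)]{Lee} Lee, M., Ha, I. D. and Lee, Y. (2017). Frailty modeling for clustered competing risks data with missing cause of failure. {\it Stat. Methods Med. Res.} 26, 356--373.
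\bibitem[Liang and Zeger(1986)]{Liang} Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. {\it Biometrika} 73, 13--22.
\bibitem[Ma et al.(2024)]{Ma} Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
\bibitem[Molenberghs et al.(2008)]{Mol} Molenberghs, G., Beunckens, C., Sotto, C. and Kenward, M. G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. {\it J. R. Stat. Soc. B} 70, 371--388.
\bibitem[Robins and Gill(1997)]{RG} Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. {\it Stat. Med.} 16, 39--56.
\bibitem[Robins et al.(1994)]{RRZ} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. {\it J. Amer. Statist. Assoc.} 89, 846--866.
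\bibitem[Rubin(1976)]{Rubin} Rubin, D. B. (1976). Inference and missing data. {\it Biometrika} 63, 581--592.
\bibitem[Shamir(1979)]{Shamir} Shamir, A. (1979). How to share a secret. {\it Comm. ACM} 22, 612--613.
\bibitem[Sun and Tchetgen Tchetgen(2018)]{Sun} Sun, B. and Tchetgen Tchetgen, E. J. (2018). On inverse probability weighting for nonmonotone missing at random data. {\it J. Amer. Statist. Assoc.} 113, 369--379.
\bibitem[Thompson(1990)]{Thompson} Thompson, S. K. (1990). Adaptive cluster sampling. {\it J. Amer. Statist. Assoc.} 85, 1050--1059.
\bibitem[Zhou et al.(2021)]{Zhou} Zhou, W., Bakoyannis, G., Zhang, Y. and Yiannoutsos, C. T. (2021). Semiparametric marginal regression for clustered competing risks data with missing cause of failure. arXiv:2104.09090.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs of Lemmas 1 and 2}

\begin{proof}[Proof of Lemma \ref{lem1}]
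Write $q=2^L$ and $d=\lfloor\kappa b\rfloor$, so that $1\le d<b$. Choose distinct $\sigma_1,\dots,\sigma_b\in\mathbb F_2^L$ and put $\sigma(x)=\sum_rx_r\sigma_r$. Call a word even or odd according to its number of ones. Take the $d$ values of $\sigma$ that are most frequent among even words, and let $\mathcal K$ be the set of even words with one of these values. Then $\nu=|\mathcal K|/2^{b-1}\ge d/q$. The $b$ words obtained by changing one bit of an odd word have distinct values of $\sigma$, so at most $d$ of them lie in $\mathcal K$.

The screen draws $J$ uniformly from $\{1,\dots,b\}$ and reads all bits except bit $J$. Let $x^{\rm e}$ be the unique even word that agrees with the bits read. If $x^{\rm e}\notin\mathcal K$, the verdict is go. If $x^{\rm e}\in\mathcal K$, the screen reads bit $J$, and declares go if $x$ is even and stop if $x$ is odd.

A bit is unread with probability at most $1/b\le\kappa$. An even word is never stopped, and an odd word is stopped with probability at most $d/b\le\kappa$. This is S1.

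Let $\mu_1$ be uniform on the odd words. Under $\mu_1$, $x^{\rm e}$ is uniform on the even words and independent of $J$. Hence stop has probability $\nu$, and in particular $\nu\le\kappa<1$. Let $\mu_0$ be uniform on the even words outside $\mathcal K$. Then S2 holds. Under either law, given go, $J$ is uniform, $x^{\rm e}$ is independent of $J$ with law $\mu_0$, and the transcript is $(J,x^{\rm e}_{-J})$. This is S3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Let $q=2^L$ be large. By the prime number theorem, $(\kappa_0q,\kappa q]$ contains two primes. Their product exceeds $q-1$, so one of them, $d$, does not divide $q-1$. Thus $\alpha\mapsto\alpha^{-d}$ permutes $\mathbb F_q^*=\mathbb F_q\setminus\{0\}$.

Identify a word of length $b=q(d-1)L$ with a family $(f_r)_{r\in\mathbb F_q}$ of polynomials over $\mathbb F_q$ of degree at most $d-2$, and put
\[
f(y)=y^d+\sum_{r\in\mathbb F_q}(y-r)f_r(y).
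\]
The screen draws $J$ uniformly from $\mathbb F_q$ and reads $(f_r)_{r\ne J}$. These polynomials determine $f(J)$, and the verdict is stop exactly when $f(J)=0$. A bit is unread with probability $1/q\le\kappa$, and $f$ has at most $d\le\kappa q$ roots. This is S1.

The affine map from words to monic polynomials of degree $d$ is onto. Indeed, for $r\ne r'$ the differences $(y-r)p(y)-(y-r')p(y)=(r'-r)p(y)$ give all polynomials of degree at most $d-2$, and $(y-r)y^{d-2}$ has degree $d-1$. All fibers of the map therefore have the same size.

Given $f$, draw the word uniformly from its fiber. A family $(f_r)_{r\ne i}$ extends to a word of that fiber if and only if
\[
f(i)=i^d+\sum_{r\ne i}(i-r)f_r(i),
\]
and then $f_i$ is uniquely determined by division by $y-i$. Consequently the law of the transcript given $(J,f)$ depends only on $(J,f(J))$.

Let $G_0$ be a monic irreducible polynomial of degree $d$, and $G_1$ a monic polynomial of degree $d$ with $d$ distinct roots in $\mathbb F_q$. For $v=0,1$, define $\mu_v$ by taking
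\[
f(y)=\alpha^{-d}G_v(\alpha y+\gamma),
\]
with $(\alpha,\gamma)$ uniform on $\mathbb F_q^*\times\mathbb F_q$, and drawing the word from the fiber of $f$. For fixed $i$, $\alpha i+\gamma$ is uniform and independent of $\alpha$. Hence $f(i)=0$ with probability $vd/q$, and otherwise $f(i)$ is uniform on $\mathbb F_q^*$. This gives S2 with $\nu=d/q>\kappa_0$. Given go, $(J,f(J))$ is uniform on $\mathbb F_q\times\mathbb F_q^*$ under both laws, which gives S3.
\end{proof}

\subsection{A Least Favorable Pair}

Fix a screen of length $b$ and level $\nu$, and use the protocol of Section \ref{ss:screen} with $\bar\pi=(\pi_-+\pi_+)/2$. We define two laws $P_h$, $h=0,1$, with $M=m$, in which only causes 1 and 2 occur.

Draw $V\in\{0,1\}$ with $P(V=1)=1/(2-\nu)$, and then $x\sim\mu_V$. Let $U_j=\tau$. Draw the vectors $(Z_j)$, $(T_j)$ and $(A_j)$ independently of each other and of $(V,x)$. The $Z_j$ are i.i.d.\ Bernoulli$(1/2)$, and each $T_j$ is exponential with $P(T_j\le\tau)=\phi$. There are two versions.
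\begin{itemize}
\item \emph{Frailty version.} The $T_j$ are independent. For a fixed $\eta\in(0,1)$, the $A_j$ are i.i.d.\ with $P(A_j=0)=1-\eta$ and $P(A_j=r)=\eta/b$ for $r\ge1$.
\item \emph{Exact version.} Here $[\pi_-,\pi_+]=[0,1]$ and $m>b$. All $T_j$ are equal, and $(A_j)$ is a uniformly random arrangement of $1,\dots,b$ and $m-b$ zeros. Put $\eta=b/m$.
\end{itemize}
Given all these variables, the causes are independent. Subject $j$ has cause 1 with probability $\pi_+$ if $A_j=r\ge1$ and $x_r=1$, or if $A_j=0$ and $V+Z_j+h$ is even. Otherwise the probability is $\pi_-$. Conditions C1 and C5 hold, and the first version is a shared frailty law with frailty $(V,x)$.

Put $s=P(C=1\mid A\ge1)$, which does not depend on $h$, and
\[
p_+=\frac{\pi_++(1-\nu)\pi_-}{2-\nu},\qquad p_-=\frac{\pi_-+(1-\nu)\pi_+}{2-\nu},
\]
so that $0<p_-<p_+<1$. Then $P_h(C=1\mid T,Z=z)$ equals $\eta s+(1-\eta)p_+$ when $z+h$ is odd, and $\eta s+(1-\eta)p_-$ when it is even. The hazards of both causes are positive and constant in time, so \eqref{cox} holds. If $\eta\le1/2$, then C4 holds because $p_-\ge\rho\pi_+/2$. Moreover,
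\begin{equation}\label{sep}
\begin{split}
\beta_1^{(0)}=-\beta_1^{(1)}&=\log\frac{\eta s+(1-\eta)p_+}{\eta s+(1-\eta)p_-}>0,\\
\tfrac12\big|F_1^{(0)}(\tau;z)-F_1^{(1)}(\tau;z)\big|&=\frac{\phi(1-\eta)(\pi_+-\pi_-)\nu}{2(2-\nu)} .
\end{split}
\end{equation}
As $\nu\to\kappa$ and $\eta\to0$, the right sides tend to $\log\Gamma$ and $\phi\zeta$.

Let $D^\circ$ be the data, including the transcript, that would be obtained if the screen were run on $x$ instead of $\hat x$, with the corresponding groups traced.

\begin{lem}\label{lem3}
The law of $D^\circ$ is the same under $P_0$ and $P_1$. In the exact version, so is the law of $D$.
\end{lem}

\begin{proof}
The variable $O$ is independent of $V$, $x$ and the seed. The joint law of $O$, the transcript and the traced causes in groups $1,\dots,b$ does not involve $h$. On stop, nothing else is observed. By S2,
\[
P(V=0,\text{go})=\frac{1-\nu}{2-\nu}=P(V=1,\text{go}).
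\]
With S3, this shows that, given go, $V$ is uniform and independent of $O$ and the transcript. The traced causes in groups $1,\dots,b$ depend on $(V,x)$ only through the bits in the transcript, so $V$ is independent of them too. The causes in group 0 depend on $(V,h)$ only through the parity of $V+h$, which is therefore conditionally uniform for both values of $h$. This proves the first claim.

In the exact version, either there are no failures, or every subject fails and $\hat x=x$. In both cases $D$ is obtained from $D^\circ$.
\end{proof}

\subsection{Proof of Theorem 1}

(a) Condition on $O=o$. A \emph{cell} is a set $B=\{c:c_s=c_s^0\}$, and we write $g(B)=g_s(o,c^0_s)$. Let $p,p'$ be two laws of $\mathbf C$, with mechanisms $g,g'$, that give the same observed law
\[
Q(B)=g(B)p(B)=g'(B)p'(B).
\]
We first recall a fact from \citet{GLR}. By C2, $\sum_Bg(B)p'(B)=\sum_Bg'(B)p(B)=1$, and so
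\[
\sum_{B:Q(B)>0}Q(B)\left\{\frac{p'(B)}{p(B)}+\frac{p(B)}{p'(B)}-2\right\}\le0 .
\]
Every term is nonnegative. Hence
\begin{equation}\label{uniq}
p(B)=p'(B)\quad\text{whenever }Q(B)>0.
\end{equation}

If there is one failure, C3 gives $g(\{c\})\ge\rho$ and $g'(\{c\})\ge\rho$ for all $c$, and \eqref{uniq} gives $p=p'$. Suppose there are at least two. For a failure $i$, let $B_i(c)$ be the cell that fixes all coordinates of $c$ except the $i$th. By C3 and a union bound over the at most $m-1$ other failures,
\begin{equation}\label{union}
g(\{c\})+g(B_i(c))\ge\delta\qquad\text{for all }c,
\end{equation}
and likewise for $g'$.

We claim that $p(B)=p'(B)$ for every cell $B$ of the form $B_i(\cdot)$. This is clear if $p$ and $p'$ agree at each point of $B$. Otherwise take $c\in B$ with $p(c)\ne p'(c)$, and assume by symmetry that $p(c)>0$. Then \eqref{uniq} forces $g(\{c\})=0$. By \eqref{union}, $Q(B)\ge\delta p(c)>0$, and \eqref{uniq} proves the claim.

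Thus the law of $\mathbf C_{-i}$ given $O$ is identified for every $i$, and hence so is that of every $C_j$. This identifies the marginal law of $(X,\Delta,\Delta C,Z)$. By C1, it also identifies
\[
\Lambda_l(t;z)=\int_0^t\frac{P(X\in ds,\Delta C=l\mid Z=z)}{P(X\ge s\mid Z=z)}.
\]

For the weights, take $\omega_j=R_j/g(\{\mathbf C\})$ if $j$ is the only failure, and note that $\rho\ge\delta$. Otherwise fix a failure $i\ne j$ and put
\[
\omega_j=\begin{cases}I(S=\mathcal J\setminus\{i\})/g(B_i(\mathbf C)),&\text{if }g(B_i(\mathbf C))\ge\delta/2,\\ I(S=\mathcal J)/g(\{\mathbf C\}),&\text{otherwise.}\end{cases}
\]
This weight vanishes unless $\mathbf C_{-i}$ is observed, in which case it can be computed from $D$. Its conditional mean is one, and it is at most $2R_j/\delta$ by \eqref{union}.

(b) Since $m-1\ge1/\kappa$, Lemma \ref{lem1} gives a two-wave screen of length $b=m-1$ and positive level. Apply Lemma \ref{lem3} and \eqref{sep} to the exact version. \qed

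\subsection{Proof of Theorem 2}

(a) The law of $D$ determines the marginal all-cause hazard and the marginal hazard of a traced failure from cause $l$. Under law $h$, the latter is $\lambda_l^{(h)}(t;z)$ times a tracing probability in $[1-\kappa,1]$. Equating the expressions for $h=0$ and $h=1$ proves the claim.

(b) We show that any screen with $\nu>\kappa_0$ works, provided that
\begin{equation}\label{eta}
\eta:=b/m\le a(1-\kappa_0/\nu).
\end{equation}
The two-wave statement then follows from Lemma \ref{lem2}. For the three-wave statement, apply Lemma \ref{lem1} with the power of two $b$ such that $2\le(\kappa-\kappa_0)b<4$. Then $\nu\ge\kappa-1/b\ge(\kappa+\kappa_0)/2$, so $1-\kappa_0/\nu\ge(\kappa-\kappa_0)/(2\kappa)$. The stated bound on $m$ now implies \eqref{eta}.

Use the protocol of Section \ref{ss:screen} with $\bar\pi=1/2$. Let all $m$ subjects share one value of $(T,U,Z)$, where $T$ has the common all-cause hazard and is independent of $U$ given $Z$. Let $(A_j)$ be an independent random arrangement of $1,\dots,b$ and $m-b$ zeros. Causes for $T>\tau$ play no role. We specify the causes given $T=t\le\tau$ and $Z=z$, and suppress $(t,z)$.

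Put
\[
\pi_l^{(h)}=\frac{\lambda_l^{(h)}}{\sum_{l'}\lambda_{l'}^{(h)}},\qquad
\underline\pi_l=\min(\pi_l^{(0)},\pi_l^{(1)}),\qquad
d_l^{(h)}=\pi_l^{(h)}-\underline\pi_l .
\]
By $\kappa_0$-closeness, $0\le d_l^{(h)}\le\kappa_0\pi_l^{(h)}$. The number
\[
\bar v=\frac{\sum_ld_l^{(h)}}{\nu(1-\eta)}=\frac{1-\sum_l\underline\pi_l}{\nu(1-\eta)}
\]
does not depend on $h$, and $\bar v\le\kappa_0/\{\nu(1-\eta)\}\le1$ by \eqref{eta}. Let $s_1$ be the expected fraction of ones in a word drawn from $(1-\bar v)\mu_0+\bar v\mu_1$. Put $s_2=1-s_1$ and $s_l=0$ for $l>2$.

Under law $h$, draw $(V,C^*)\in\{0,1\}\times\{1,\dots,k\}$ with
\[
P_h(C^*=l)=\frac{\pi_l^{(h)}-\eta s_l}{1-\eta},\qquad
P_h(V=1,C^*=l)=\frac{d_l^{(h)}}{\nu(1-\eta)} .
\]
This is a probability law. The first probabilities sum to one, and by \eqref{eta},
\[
(1-\eta)P_h(V=0,C^*=l)\ge\pi_l^{(h)}(1-\kappa_0/\nu)-\eta s_l\ge0 .
\]
Given $(V,C^*)$, draw $x\sim\mu_V$. The subject with $A_j=r\ge1$ receives cause 1 if $x_r=1$ and cause 2 otherwise. All remaining subjects receive cause $C^*$.

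Since $P_h(V=1)=\bar v$, a randomly chosen subject has cause $l$ with probability $\eta s_l+(1-\eta)P_h(C^*=l)=\pi_l^{(h)}$. Thus C1 holds and the marginal hazards are $\lambda_l^{(h)}$.

If the cluster is censored, only $O$ is observed. Otherwise $\hat x=x$, and $D$ is a function of $O$, the transcript and, on go, $C^*$. By S2,
\[
P_h(\text{stop})=\nu\bar v,\qquad
P_h(\text{go},C^*=l)=P_h(C^*=l)-\nu P_h(V=1,C^*=l)=\frac{\underline\pi_l-\eta s_l}{1-\eta}.
\]
Neither expression depends on $h$. Given stop, we have $V=1$, and the transcript has its conditional law under $\mu_1$. Given go and $C^*$, it has the common law in S3, whatever the value of $V$. Hence the law of $D$ does not depend on $h$. \qed

\subsection{Proof of Theorem 3}

(a) For a failure $j$, put $\vartheta_j=P(C_j=1\mid O,\mathbf C_{-j})$ and $\kappa_j=P(R_j=0\mid O,\mathbf C)$. By C2, $\kappa_j$ is a function of $(O,\mathbf C_{-j})$. Therefore
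\[
E(\xi_j\mid O,\mathbf C_{-j})=\psi(\vartheta_j,\kappa_j),\qquad
\psi(\vartheta,y)=(1-y)(u+v\vartheta)+yw .
\]
By C3 and C5, $(\vartheta_j,\kappa_j)\in[\pi_-,\pi_+]\times[0,\kappa]$. Using \eqref{const}, the values of $\psi$ at the corners of this rectangle are
\[
\begin{array}{l|cccc}
&(\pi_-,0)&(\pi_+,0)&(\pi_-,\kappa)&(\pi_+,\kappa)\\\hline
\text{scores \eqref{sb}}&\pi_-&\Gamma\pi_+&\Gamma\pi_-&\pi_+\\
\text{scores \eqref{sf}}&\pi_--\zeta&\pi_++\zeta&\pi_-+\zeta&\pi_+-\zeta
\end{array}
\]
The function $\psi$ is affine in each argument. Throughout the rectangle we thus have $\vartheta\le\psi\le\Gamma\vartheta$ in the first case and $|\psi-\vartheta|\le\zeta$ in the second. When $[\pi_-,\pi_+]=[0,1]$, one may instead condition on $(O,\mathbf C)$ and take $\vartheta_j=I(C_j=1)$, which does not use C2.

Let
\[
\Lambda^*(t;z)=\int_0^t\frac{dE\{I(Z=z)\xi N(s)\}}{P(Z=z,X\ge s)}.
\]
The variables $M$, $Z_j$ and $N_j$ are functions of $O$, and $E(\vartheta_j\mid O)=P(C_j=1\mid O)$. For the scores \eqref{sb}, it follows that $\Lambda_1\le\Lambda^*\le\Gamma\Lambda_1$. Hence $\log\{\Lambda^*(\tau;1)/\Lambda^*(\tau;0)\}$ is within $\log\Gamma$ of $\beta_1$. By C4, $a_0\le\Lambda_1(\tau;z)\le-\log(1-\phi)$, so $\Lambda^*(\tau;z)$ lies in the truncation interval. For the scores \eqref{sf}, we get $|d\Lambda^*-d\Lambda_1|\le\zeta\,d(\Lambda_1+\Lambda_2)$. Hence $\int_0^\tau e^{-\Lambda_1-\Lambda_2}\,d\Lambda^*$ is within $\phi\zeta$ of $F_1(\tau;z)$.

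It remains to bound the sampling error. Consider the weighted counting and at-risk processes that define $\hat\Lambda$ and $\hat\Lambda_{\rm all}$, divided by $n$. Each is the conditional expectation, given the data, of the ordinary empirical average obtained by drawing one subject from each cluster, as in \citet{Hoff}. The score takes at most three values. By Jensen's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality, the largest uniform deviation $E_n$ of these processes from their means satisfies $E(E_n)=O(n^{-1/2})$, uniformly in $m$.

On the event $E_n\le a_0/2$, all denominators are at least $a_0/2$. All integrands and integrators are then uniformly bounded and of uniformly bounded variation. Integration by parts shows that $\hat\Lambda$ and $\hat\Lambda_{\rm all}$ are uniformly within $O(E_n)$ of $\Lambda^*$ and $\Lambda_1+\Lambda_2$. A second integration by parts does the same for the integral defining $\hat F_1$. Thus $|\hat\theta-\theta|\le r^*+O(E_n)$ on this event. Its complement has probability $O(n^{-1/2})$ by Markov's inequality, and there the loss is bounded by truncation.

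(b) For any estimator $\tilde\theta$, the triangle inequality gives
\begin{equation}\label{lecam}
\max_hE_h|\tilde\theta-\theta^{(h)}|\ge\tfrac12|\theta^{(0)}-\theta^{(1)}|\,(1-{\rm TV}),
\end{equation}
where TV is the total variation distance between the two laws of the sample.

Use the frailty version. By Lemma \ref{lem2} and \eqref{sep}, we can fix a one-wave screen and $\eta\le1/2$ such that $|\theta^{(0)}-\theta^{(1)}|/2\ge r^*-\epsilon/2$. Given $(V,x)$, the sum in \eqref{word} is the sum of the $m$ i.i.d.\ terms
\[
I(A_j=r)\Delta_j\{I(C_j=1)-\bar\pi\},
\]
which lie in an interval of length one. Their mean is $t_0=\eta\phi(\pi_+-\pi_-)/(2b)$ if $x_r=1$, and $-t_0$ if $x_r=0$. Hoeffding's inequality gives $P_h(\hat x\ne x)\le b\exp(-2mt_0^2)$.

When $\hat x=x$, the actual run of the protocol coincides with the run defining $D^\circ$. By Lemma \ref{lem3}, ${\rm TV}\le2nb\exp(-2mt_0^2)$. With $c=t_0^2$ and $n\le e^{cm}$, this is at most $2be^{-cm}$. For all large $m$, \eqref{lecam} proves the claim.

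(c) Use the exact version, for which ${\rm TV}=0$ for every $n$. Fix a one-wave screen with $\nu$ close to $\kappa$ and let $m$ grow, so that $\eta=b/m\to0$. The first statement follows from \eqref{sep} and \eqref{lecam}.

For the second, let $b$ be the power of two with $(m/\kappa)^{1/2}\le b<2(m/\kappa)^{1/2}$. Then $\kappa b\ge(\kappa m)^{1/2}\ge4$ and $\eta\le2(\kappa m)^{-1/2}\le1/2$. Lemma \ref{lem1} gives $\nu\ge\kappa-1/b$. The derivative of $y/(2-y)$ is at most $2/(2-\kappa)^2$ on $[0,\kappa]$, so
\[
(1-\eta)\frac{\nu}{2-\nu}\ge(1-\eta)\Big(1-\frac2{\kappa b}\Big)\frac{\kappa}{2-\kappa}\ge\Big(1-\frac4{\sqrt{\kappa m}}\Big)\frac\kappa{2-\kappa}.
\]
Apply \eqref{sep} and \eqref{lecam} again. \qed

\subsection{Proof of Corollary 1}

Regard the population as a cluster of $m$ failures with values $I(C_j=1)$. If $\kappa(m-1)<1$, the estimator $m^{-1}\sum_j\omega_jI(C_j=1)$ is unbiased by Theorem \ref{thm1}(a). For any $m$, take the scores \eqref{sf} with $[\pi_-,\pi_+]=[0,1]$. The corner values in Appendix A.5 show that $m^{-1}\sum_j\xi_j$ has absolute bias at most $\kappa/\{2(2-\kappa)\}$.

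For the lower bounds, condition the exact version on a value of $O$ in which all subjects fail and all $Z_j=1$. This gives one design and two distributions over populations. By Lemma \ref{lem3}, any estimator has the same expectation under both. The expected population proportions differ by $(1-\eta)\nu/(2-\nu)$, so the absolute bias is at least half of this for some population. The screens chosen in the proofs of Theorems \ref{thm1}(b) and \ref{thm3}(c) give the two remaining claims. \qed

\end{document}
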